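# Variational Inequalities with Monotone Interactions over Countable Products: Exact Solvability Criteria on Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of variational inequalities over a countable product of weakly compact convex subsets of Banach spaces. The cost mapping is a sum of monotone interactions within finite groups of indices. The diameters of the sets and the values of the interactions are uniformly bounded, but no summability is assumed. For a connected interaction graph of bounded degree, we prove that all such hemicontinuous systems are solvable if and only if the graph contains no subdivision of the infinite binary tree. All such systems with uniformly cocoercive interactions are solvable if and only if the graph is recurrent. In both cases the counterexamples are affine and act in separable Hilbert spaces. On the lattice $\mathbf Z^d$ the two criteria read $d=1$ and $d\leqslant 2$. The existence results extend to set-valued vector systems that admit a scalarization of this kind.

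**Key words:** Countable product of sets, Existence results, Infinite binary tree, Monotone networks, Recurrence, Systems of variational inequalities

## 1. Introduction

Economies with an infinite horizon and games on infinite networks lead to variational inequalities over a countable product of sets. Under uncertainty each factor is usually infinite-dimensional, so that it is compact only in the weak topology, while the payoffs are not weakly continuous. Compactness arguments of the kind that give mixed equilibria for finite strategy sets on any locally finite graph (see, e.g., Gonczarowski et al., 2019) are then unavailable. With finitely many factors, monotonicity compensates for this loss. This is the content of the Browder–Minty theorem (Browder, 1965; Hartman and Stampacchia, 1966).

Following Rosen (1965), Konnov (2001) observed that monotonicity is needed only after the components of the cost mapping have been multiplied by positive weights; see also Ansari and Khan (2003). Allevi, Gnudi and Konnov (2004) carried this approach over to countable products and to set-valued vector problems. They add the weighted inequalities into a single one, so the weighted series must converge on the whole product. In an undiscounted model with infinitely many comparable agents the natural series diverges, and weights which make it converge may destroy monotonicity. It is therefore natural to ask whether monotonicity by itself ensures solvability over a countable product.

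The related results known to us do not answer this question. Minty (1960) treated finite networks of scalar monotone relations. Infinite nonlinear networks have mostly been studied with scalar variables and finite power (Dolezal, 1977; De Michele and Soardi, 1990; Calvert and Zemanian, 2000); for recursive constructions with infinite power, see Zemanian (1991). Neuman and Tuschmann (2026) consider potential games with Hilbert-valued actions on unimodular random graphs, where invariance is available. Ćwiszewski and Kryszewski (2026) dispense with weak continuity under a spectral Lipschitz condition, but on finite products.

In this paper we answer the question for sums of uniformly bounded monotone interactions on graphs of bounded degree, the factors having uniformly bounded diameters. The Browder–Minty theorem holds for all such hemicontinuous systems exactly when the graph contains no subdivided infinite binary tree. For uniformly cocoercive interactions, such as gradients of convex functions with uniformly Lipschitz derivatives, it holds exactly when the graph is recurrent (Theorem 5). No geometric assumption is imposed on the Banach spaces.

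The main difficulty is that a weak limit of solutions of finite subsystems need not be a solution. We overcome it by constructing a boundary condition at infinity, which is a maximal family of approximate solutions. This is a nonlinear relative of the maximal dissipative extensions of Phillips (1959). It allows us to replace an infinite part of a network by one maximal monotone element; for finite networks of strongly monotone Lipschitz resistors such a reduction appears in Calvert (2003). We also use the extension argument of Debrunner and Flor (1964) and the function of Fitzpatrick (1988). The counterexamples use the shift in $\ell_2$, as in Kakutani (1943), spread along random paths.

## 2. Problem formulations and auxiliary facts

Let $I$ be a countable set. For $s\in I$, let $U_s$ be a nonempty, convex and weakly compact subset of a real Banach space $E_s$, and put $U=\prod_{s\in I}U_s$.

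Let $\mathcal E$ be a family of nonempty finite subsets of $I$, called *groups*, such that each index belongs to at least one and at most finitely many groups. The *interaction graph* $\Gamma$ has the indices and the groups as its nodes, and a link $(e,s)$ whenever $s\in e$. We assume throughout that $\Gamma$ is connected.

For $e\in\mathcal E$, give $E_e=\prod_{s\in e}E_s$ the $\ell_2$-product norm, and put $U_e=\prod_{s\in e}U_s$ and $u_e=(u_s)_{s\in e}$. A *system on* $\Gamma$ consists of the sets $U_s$ and of bounded mappings $g_e=(g_{e,s})_{s\in e}:U_e\to E_e^*$. Its cost mappings are

$$G_s(u)=\sum_{e\ni s}g_{e,s}(u_e).$$

The *system of variational inequalities* (SVI) asks for $u^*\in U$ such that

$$\langle G_s(u^*),v-u_s^*\rangle\geqslant0\quad\forall v\in U_s,\ s\in I. \tag{1}$$

Write $(u_{-s},v)$ for the point $u$ with its $s$-th entry replaced by $v$. The *dual system* asks for $u^*\in U$ such that

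$$\langle G_s(u^*_{-s},v),v-u_s^*\rangle\geqslant0\quad\forall v\in U_s,\ s\in I. \tag{2}$$

DEFINITION 1. A system is called

(a) *monotone* if $\langle g_e(x)-g_e(y),x-y\rangle\geqslant0$ for all $e$ and all $x,y\in U_e$;

(b) *uniformly bounded* if, for some $L$, we have $\operatorname{diam}U_s\leqslant L$ and $\|g_e(x)\|\leqslant L$ for all $s,e,x$;

(c) *uniformly cocoercive* if, for some $L>0$, we have $\|g_e(x)-g_e(y)\|^2\leqslant L\langle g_e(x)-g_e(y),x-y\rangle$ for all $e,x,y$;

(d) *hemicontinuous* if $t\mapsto\langle G_s(u_{-s},u_s+t(v-u_s)),v-u_s\rangle$ is continuous at $0^+$ for all $u\in U$, $s\in I$, $v\in U_s$;

(e) *affine* if the $E_s$ are separable Hilbert spaces and $g_e(x)=Q_ex+b_e$, where the $Q_e$ are linear and $\sup_e(\|Q_e\|+\|b_e\|)<\infty$;

(f) *quadratic* if it is affine and every $Q_e$ is self-adjoint and positive semidefinite.

Clearly (f) implies (c), and (c) implies (a) and (d). Property (c) also holds if each $g_e$ is the derivative of a convex function on $E_e$ and these derivatives are uniformly Lipschitz (Baillon and Haddad, 1977).

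LEMMA 1. *For a hemicontinuous system, every solution of* (2) *solves* (1).

*Proof.* Replace $v$ in (2) by $u_s^*+t(v-u_s^*)$, divide by $t$, and let $t\to0^+$. □

We next recall some facts about infinite graphs. A *ray* is a one-way infinite path without repeated nodes. Two rays are *equivalent* if, after the removal of any finite set of nodes, they have tails in the same component. The *binary tree* is the infinite rooted tree in which every node has two children. A *subdivision* of a graph is obtained by replacing its links by internally disjoint paths.

PROPOSITION 1 (Halin, 1965; Diestel, 2017, Section 8.2).

(i) *A graph which contains $k$ disjoint rays for every $k$ contains infinitely many disjoint rays.*

(ii) *A graph with infinitely many disjoint equivalent rays contains a subdivided hexagonal quarter grid. In particular, it contains disjoint rays $R_1,R_2,\dots$ and, for every $i$, infinitely many disjoint paths from $R_i$ to $R_{i+1}$ with no inner node on any of these rays.*

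A graph as in (ii) contains a subdivided binary tree. Indeed, suppose that a finite rooted tree has $k$ leaves, one on each of $R_1,\dots,R_k$, and does not meet these rays beyond its leaves. Fix $i\leqslant k$. Using sufficiently distant connecting paths, prolong the leaves on $R_k,\dots,R_{i+1}$, in this order, each to the next ray. The leaf on $R_i$ can then be split into two leaves, lying on $R_i$ and $R_{i+1}$. Splitting all leaves in turn produces the required tree.

A connected locally finite graph is *recurrent* if the simple random walk on it is recurrent, and *transient* otherwise. For a function $\varphi$ on the nodes, let $\mathcal D(\varphi)$ be the sum of the squares of its increments over all links.

PROPOSITION 2 (Lyons, 1983; Lyons and Peres, 2016, Chapters 2 and 3).

(i) *In a recurrent graph, for every finite set $K$ of nodes and every $\varepsilon>0$, there is a finitely supported function $\varphi$ with $0\leqslant\varphi\leqslant1$, $\varphi=1$ on $K$, and $\mathcal D(\varphi)<\varepsilon$.*

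(ii) *In a transient graph, for every node $o$, there is a probability measure $P$ on the rays $\gamma$ starting at $o$ such that $\sum_pP(p\in\gamma)^2<\infty$, where $p$ runs over the links.*

We also need the following form of the minimax theorem.

PROPOSITION 3 (Kneser, 1952). *Let $S$ be a nonempty compact convex subset of a locally convex space, and let $W$ be a convex set. Let $f:S\times W\to\mathbf R$ be affine in each variable and continuous in the first. If for every $w\in W$ there is $y\in S$ with $f(y,w)\geqslant0$, then some $y\in S$ satisfies $f(y,w)\geqslant0$ for all $w\in W$.*

## 3. Reduction properties of monotone networks

In this section we consider a countable, locally finite graph without loops, whose links are oriented. Each link $p$ carries a nonempty, convex and weakly compact subset $U_p$ of a Banach space, and the closed ball $B_p$ of radius $\rho_p>0$ about the origin of the dual space. The set $X_p=U_p\times B_p$ is compact in the product of the weak and weak\* topologies. We call the components of $x=(u,j)$ its *potential* and its *current*, and put

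$$q_p(x)=\langle j,u\rangle,\qquad c_p=\rho_p\operatorname{diam}U_p .$$

Thus $|q_p(x-x')|\leqslant2c_p$ for $x,x'\in X_p$.

For a set $A$ of nodes, let $\partial A$ be the set of links with exactly one end in $A$. We call $A$ a *region* if $\partial A$ is finite. Regions are closed under finite unions, intersections and differences. For a region $A$, put

$$X_A=\prod_{p\in\partial A}X_p,\qquad q_A=\sum_{p\in\partial A}\sigma_{A,p}\,q_p,\qquad c(A)=\sum_{p\in\partial A}c_p,$$

where $\sigma_{A,p}=1$ if $p$ points into $A$, and $\sigma_{A,p}=-1$ otherwise. For disjoint regions,

$$q_{A\cup A'}=q_A+q_{A'}. \tag{3}$$

Every quadratic form $q$ and every finite convex combination $\bar z=\sum\lambda_zz$ satisfy

$$\sum_z\lambda_zq(y-z)=q(y-\bar z)+\frac12\sum_{z,z'}\lambda_z\lambda_{z'}q(z-z'). \tag{4}$$

A set $M\subseteq X_A$ is *monotone* if $q_A(z-z')\geqslant0$ for all $z,z'\in M$. It is *maximal monotone* if it is maximal among the monotone subsets of $X_A$. A *monotone network* is specified by a maximal monotone set $M_\ell\subseteq X_{\{\ell\}}$ for each node $\ell$.

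A *state* on a region $A$ assigns a point of $X_p$ to every link $p$ with at least one end in $A$. The states form a compact convex set in the product topology. The *trace* of a state is its restriction to $\partial A$. A state is an *equilibrium* on $A$ if its restriction to $\partial\{\ell\}$ belongs to $M_\ell$ for every $\ell\in A$.

DEFINITION 2. A region $A$ is *reducible* if some maximal monotone subset of $X_A$ consists entirely of traces of equilibria on $A$.

Single nodes and the empty region are reducible. If $\partial A=\emptyset$, then $X_A$ is a single point, and reducibility means that an equilibrium on $A$ exists.

The first lemma is a network version of the argument of Debrunner and Flor (1964).

LEMMA 2. *Let $A$ be the union of disjoint regions $A_1,\dots,A_n$. For each $i$, let $S_i$ be a finite family of points of $X_{A_i}$, with numbers $\varepsilon(z)\geqslant0$ such that*

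$$q_{A_i}(z-z')\geqslant-\varepsilon(z)-\varepsilon(z')\quad\forall z,z'\in S_i .$$

*Let $w_p\in U_p$ be given for $p\in\partial A$. Then there is a state $y$ on $A$, with potentials $w_p$ on $\partial A$, such that $q_{A_i}(y-z)\geqslant-\varepsilon(z)$ for all $i$ and all $z\in S_i$.*

*Proof.* We may suppose that every $S_i$ is nonempty. Let $\lambda=(\lambda^i)$, where $\lambda^i$ is a probability vector on $S_i$ with barycenter $\bar z^i$. Define a state $y(\lambda)$ as follows.

- A link joining $A_i$ and $A_k$, $i<k$, takes its potential from $\bar z^i$ and its current from $\bar z^k$.
- A link $p\in\partial A\cap\partial A_i$ has potential $w_p$ and takes its current from $\bar z^i$.
- The remaining links have arbitrary fixed values.

On every link of $\partial A_i$, one component of $y(\lambda)-\bar z^i$ vanishes. Hence $q_{A_i}(y(\lambda)-\bar z^i)=0$. The functions $f_z(\lambda)=q_{A_i}(y(\lambda)-z)+\varepsilon(z)$, $z\in S_i$, are continuous, and (4) gives

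$$\sum_{z\in S_i}\lambda^i_zf_z(\lambda)=\frac12\sum_{z,z'\in S_i}\lambda_z^i\lambda_{z'}^i\big[q_{A_i}(z-z')+\varepsilon(z)+\varepsilon(z')\big]\geqslant0 .$$

By Kakutani's fixed point theorem, there is a $\lambda$ such that every $\lambda^i$ is supported on the minimizers of $z\mapsto f_z(\lambda)$ over $S_i$. For this $\lambda$ the minimum equals the average above, so it is nonnegative. □

For a maximal monotone set $M\subseteq X_A$, define its *gap function* by

$$d(x)=\sup_{z\in M}\big[-q_A(x-z)\big],\qquad x\in X_A .$$

This is the Fitzpatrick function minus the pairing. The next estimate is known in that context (see Simons, 2008).

LEMMA 3. *The function $d$ is nonnegative and vanishes exactly on $M$. Moreover,*

$$q_A(x-x')\geqslant-2d(x)-2d(x')\quad\forall x,x'\in X_A .$$

*Proof.* We have $d=0$ on $M$ by monotonicity, and $d>0$ outside $M$ by maximality. By (4),

$$0\leqslant d\Big(\frac{x+x'}2\Big)\leqslant\frac12d(x)+\frac12d(x')+\frac14q_A(x-x').\qquad\square$$

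The following proposition is the central step of the paper.

PROPOSITION 4. *Let a region $A$ be the union of disjoint reducible regions $A_1,A_2,\dots$, some of which may be empty. If*

$$\kappa=\sup_nc(A_1\cup\dots\cup A_n)<\infty,$$

*then $A$ is reducible. In particular, finite disjoint unions of reducible regions are reducible.*

*Proof.* Let $M_i\subseteq X_{A_i}$ be as in Definition 2, and let $d_i$ be its gap function. Write $q_i=q_{A_i}$. For $n\geqslant0$ and a state $x$ on $A$, put

$$R_n=A\setminus(A_1\cup\dots\cup A_n),\qquad D_n(x)=\sum_{i>n}d_i(x).$$

Call $x$ *exact* if $D_0(x)=0$. An exact state becomes an equilibrium after a change on the links interior to the regions $A_i$, and this does not affect its trace. It therefore suffices to find a maximal monotone set of traces of exact states. The argument has four steps.

(i) *A boundary condition at infinity.* Let $\mathcal F$ be the set of states with $D_0(x)<\infty$, and let $x,x'\in\mathcal F$. By Lemma 3, the terms $q_i(x-x')$ are bounded below by a summable sequence. By (3), their partial sums are at most $2\kappa$. Hence their series converges absolutely, and the limit

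$$q_\infty(x-x')=\lim_{n\to\infty}q_{R_n}(x-x')=q_A(x-x')-\sum_iq_i(x-x')$$

exists. By Zorn's lemma, there is a maximal set $\mathcal M\subseteq\mathcal F$ such that $q_\infty(x-x')\geqslant0$ for all $x,x'\in\mathcal M$. For such $x,x'$ and all $n\geqslant0$,

$$q_{R_n}(x-x')=q_\infty(x-x')+\sum_{i>n}q_i(x-x')\geqslant-2D_n(x)-2D_n(x'). \tag{5}$$

(ii) *A closure property.* Let $(y^\alpha)$ be a net of states such that

(a) for each $i$ and $z\in M_i$, eventually $q_i(y^\alpha-z)\geqslant0$;

(b) for each $n$ and $x\in\mathcal M$, eventually $q_{R_n}(y^\alpha-x)\geqslant-2D_n(x)$;

(c) the potentials of $y^\alpha$ on $\partial A$ converge in norm.

We claim that a subnet converges to an exact member of $\mathcal M$.

Pass to a subnet along which $y^\alpha\to y$ and all the bounded nets $q_p(y^\alpha-y)$ converge. For a region $Y\subseteq A$, put $v_Y=\lim q_Y(y^\alpha-y)$. For every fixed $z\in X_Y$ the mixed terms tend to zero, so

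$$q_Y(y^\alpha-z)\to q_Y(y-z)+v_Y. \tag{6}$$

By (a) and (6), $v_{A_i}\geqslant d_i(y)\geqslant0$. By (3), the sum $V=\sum_iv_{A_i}$ is at most $2\kappa$. Thus $D_0(y)\leqslant V<\infty$, and $y\in\mathcal F$.

Condition (c) gives $v_A=0$, whence $v_{R_n}\to-V$. By (b) and (6),

$$q_{R_n}(y-x)+v_{R_n}\geqslant-2D_n(x)\quad\forall x\in\mathcal M .$$

Letting $n\to\infty$, we obtain

$$q_\infty(y-x)\geqslant V\geqslant0\quad\forall x\in\mathcal M. \tag{7}$$

The maximality of $\mathcal M$ now implies $y\in\mathcal M$. We may therefore take $x=y$ in (7). This gives $V=0$, so $y$ is exact, and the claim is proved.

Note that, by (5), every net of exact members of $\mathcal M$ satisfies (a) and (b).

(iii) *Prescribed boundary potentials.* For $w\in W=\prod_{p\in\partial A}U_p$, let $\mathcal S(w)$ be the set of exact members of $\mathcal M$ with potentials $w$ on $\partial A$. We show that $\mathcal S(w)$ is nonempty, compact and convex.

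Take an integer $n$, a finite set $\Phi\subseteq\mathcal M$, and finite sets $S_i\subseteq M_i$, $i\leqslant n$. Apply Lemma 2 to the regions $A_1,\dots,A_n,R_n$. For $A_i$, use $S_i$ together with the restrictions of the members of $\Phi$, and $\varepsilon=2d_i$. For $R_n$, use the restrictions of the members of $\Phi$, and $\varepsilon=2D_n$. The hypotheses hold by Lemma 3 and (5). We obtain a state $y$ with boundary potentials $w$ such that

$$q_i(y-z)\geqslant0,\qquad q_i(y-x)\geqslant-2d_i(x),\qquad q_{R_n}(y-x)\geqslant-2D_n(x)$$

for $i\leqslant n$, $z\in S_i$, $x\in\Phi$. Adding these inequalities gives $q_{R_m}(y-x)\geqslant-2D_m(x)$ for all $m\leqslant n$. As $n$, $\Phi$ and the $S_i$ increase, these states form a net satisfying (a)–(c). Hence $\mathcal S(w)\neq\emptyset$ by Step (ii).

Step (ii) also shows that every net in $\mathcal S(w)$ has a subnet converging in $\mathcal S(w)$, so this set is compact.

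If $y,y'\in\mathcal S(w)$, then

$$0=q_A(y-y')=q_\infty(y-y')+\sum_iq_i(y-y'),$$

and all terms on the right are nonnegative. Hence all the forms $q_i$ and $q_{R_n}$ vanish at $y-y'$. By (4), every convex combination of $y$ and $y'$, viewed as a constant net, satisfies (a)–(c). It therefore belongs to $\mathcal S(w)$.

(iv) *Maximality.* By (5) with $n=0$, the traces of the exact members of $\mathcal M$ form a monotone set. Extend it to a maximal monotone set $M_A\subseteq X_A$. Let $b\in M_A$ have potentials $w$ and currents $\iota$. We must show that $b$ is the trace of an exact state.

For a state $y$ with currents $j_p(y)$ and for $w'\in W$, put

$$f(y,w')=\sum_{p\in\partial A}\sigma_{A,p}\langle j_p(y)-\iota_p,\,w'_p-w_p\rangle .$$

Fix $w'$, and choose $y^t\in\mathcal S(w+t(w'-w))$ for $0<t\leqslant1$. Then $tf(y^t,w')=q_A(y^t-b)\geqslant0$. Letting $t\to0$ and using Step (ii), we find $y\in\mathcal S(w)$ with $f(y,w')\geqslant0$. By Proposition 3, a single $y\in\mathcal S(w)$ satisfies this inequality for all $w'\in W$.

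Let $\tilde y$ be obtained from $y$ by replacing its currents on $\partial A$ by $\iota$. Its trace is $b$. Given $z\in M_i$, let $w'$ agree with the potentials of $z$ on $\partial A\cap\partial A_i$ and with $w$ elsewhere. Then

$$q_i(\tilde y-z)=q_i(y-z)+f(y,w')\geqslant0 .$$

Thus $d_i(\tilde y)=0$ for all $i$, and $\tilde y$ is exact. □

## 4. Existence results

We associate a monotone network with a monotone system on $\Gamma$. Orient each link $p=(e,s)$ from $s$ to $e$. Put $U_p=U_s$ and choose

$$\rho_{e,s}>\sup_{U_e}\|g_{e,s}\|. \tag{8}$$

Let $M_e$ be a maximal monotone extension of the graph of $g_e$. Let $N_s$ consist of all families $(v,k_e)_{e\ni s}$ with a common potential $v\in U_s$ and with currents satisfying

$$\|k_e\|\leqslant\rho_{e,s},\qquad\Big\langle\sum_{e\ni s}k_e,\,v'-v\Big\rangle\geqslant0\quad\forall v'\in U_s .$$

All links at $s$ point outwards, so $N_s$ is monotone. Let $M_s$ be a maximal monotone extension of $N_s$.

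LEMMA 4. *If this network has an equilibrium on the set of all nodes, then* (2) *is solvable.*

*Proof.* Let $(u_{e,s},j_{e,s})$ be the equilibrium, and fix $s$. For $v\in U_s$ and $e\ni s$, let $x_e(v)$ be the point $(u_{e,t})_{t\in e}$ with its $s$-th entry replaced by $v$. For $(v,k_e)_{e\ni s}\in N_s$, the monotonicity of $M_s$ and of the sets $M_e$ gives

$$\sum_{e\ni s}\langle k_e,v-u_{e,s}\rangle\leqslant\sum_{e\ni s}\langle j_{e,s},v-u_{e,s}\rangle\leqslant\sum_{e\ni s}\langle g_{e,s}(x_e(v)),v-u_{e,s}\rangle. \tag{9}$$

Let $u_s^*$ minimize $v\mapsto\sum_{e\ni s}\rho_{e,s}\|v-u_{e,s}\|$ over $U_s$. By the sum rule for subdifferentials, there are $k_e$ such that

$$(u_s^*,k_e)_{e\ni s}\in N_s,\qquad \langle k_e,u_s^*-u_{e,s}\rangle=\rho_{e,s}\|u_s^*-u_{e,s}\| .$$

Then (8) and (9) force $u_{e,s}=u_s^*$ for all $e\ni s$. This holds for every $s$. Taking now an arbitrary $v\in U_s$ and $k_e=0$ in (9), we obtain (2). □

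Our first theorem requires no uniform bounds. It replaces summability by boundedness along a sequence of cuts.

THEOREM 1. *Consider a monotone system. Suppose that finite sets $K_1\subseteq K_2\subseteq\cdots$ exhaust the nodes of $\Gamma$ and that*

$$\sup_n\sum_{(e,s)\in\partial K_n}\operatorname{diam}U_s\cdot\sup_{U_e}\|g_{e,s}\|<\infty. \tag{10}$$

*Then* (2) *is solvable. If the system is also hemicontinuous, then SVI* (1) *is solvable.*

*Proof.* Choose the radii in (8) so that their excesses over the suprema, multiplied by $\operatorname{diam}U_s$, are summable. Then $\sup_nc(K_n)<\infty$. Finite sets are reducible by Proposition 4. Applying that proposition to $K_1,K_2\setminus K_1,\dots$, we see that the set of all nodes is reducible. Lemmas 4 and 1 complete the proof. □

The next theorem also covers graphs, such as the comb with infinite teeth, in which the cuts around large finite sets are necessarily large.

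THEOREM 2. *Let $\Gamma$ have bounded degree and contain no subdivided binary tree. Then* (2) *is solvable for every uniformly bounded monotone system on $\Gamma$. If the system is also hemicontinuous, then SVI* (1) *is solvable.*

*Proof.* Let $\Delta$ bound the degrees. Take $\rho_p=L+1$, so that the numbers $c_p$ are bounded.

Call a region *tame* if all its subregions are reducible, and *wild* otherwise. By Proposition 4, finite sets and finite unions of tame regions are tame. Since $\Gamma$ is connected, a region has finitely many components, and their boundaries are contained in its boundary. Hence a wild region remains wild after the removal of a finite set, and it has a wild component.

By Lemmas 4 and 1, it suffices to show that no region is wild. Assume the contrary.

(i) *Some wild region does not contain two disjoint wild regions.* Suppose that every wild region contains two. Let $C$ be a connected wild region and let $a\in C$. Take disjoint wild regions $W',W''\subseteq C$. Choose a finite connected set $K\subseteq C$ containing $a$ and all nodes of $C$ incident with $\partial W'\cup\partial W''$.

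Both $W'\setminus K$ and $W''\setminus K$ are unions of components of $C\setminus K$. Hence $C\setminus K$ has two distinct wild components $C'$ and $C''$. Choose $a'\in C'$ and $a''\in C''$ adjacent to $K$, and join $a$ to the leaves $a',a''$ by a minimal tree whose other nodes lie in $K$. Repeat the construction with $(C',a')$ and $(C'',a'')$, and so on. The union of these trees contains a subdivided binary tree, a contradiction.

Fix a region $A$ as in (i). Any two wild subregions of $A$ intersect, and the complement in $A$ of a wild subregion is tame. For a finite set $K$, let $C(K)$ be the unique wild component of $A\setminus K$.

(ii) *For every $k$ there is a finite set $K$ such that all wild regions in $A\setminus K$ have more than $k$ boundary links.* Suppose that this fails for some $k$. Enumerate the nodes and put $W_0=A$. Choose inductively a connected wild region $W_n\subseteq A$, with $|\partial W_n|\leqslant k$, which avoids the first $n$ nodes and all nodes incident with $\partial W_{n-1}$. Since $W_n$ meets $W_{n-1}$, it is contained in $W_{n-1}$. Also $\bigcap_nW_n=\emptyset$.

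Any region $Y\subseteq A$ is then the disjoint union of the tame regions $Y\cap(W_{n-1}\setminus W_n)$. The partial unions $Y\setminus W_n$ have at most $|\partial Y|+k$ boundary links. By Proposition 4, $Y$ is reducible. Thus $A$ is tame, a contradiction.

(iii) *There are infinitely many disjoint equivalent rays.* Let finite sets $K_n$ increase to $A$. Put $C_0=A$ and $C_n=C(K_n)$ for $n\geqslant1$. These regions decrease, and the regions $Y_i=C_i\setminus C_{i+1}$ partition $A$.

Fix $k$. By (ii), there is an $m$ such that every wild region in $A\setminus K_m$ has more than $k\Delta+|\partial A|$ boundary links. Let $n>m$. Suppose that a set $S$ of fewer than $k$ nodes meets all paths in $A$ from $K_m$ to $C_n$. Since $C(S)$ meets $C_n$, it must avoid $K_m$. But $|\partial C(S)|\leqslant k\Delta+|\partial A|$, which is impossible.

By Menger's theorem, $A$ therefore contains $k$ disjoint paths from $K_m$ to $C_n$. Each passes through the finite set $Z$ of nodes of $C_m$ incident with $\partial C_m$. Among all systems of $k$ disjoint paths in $A$ from $Z$ to $C_n$, choose one of least total length.

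The part of this system in $Y_i$ consists of disjoint paths whose ends are incident with $\partial Y_i$. By minimality, it is a shortest such system in $Y_i$ with the given pairs of ends. There are only finitely many possibilities for these pairs, and $\Gamma$ is locally finite. Hence this part lies in a finite set $Y_i'\subseteq Y_i$ which does not depend on $k$, $m$ or $n$.

Let $H$ be the subgraph induced by $\bigcup_iY_i'$. Letting $n\to\infty$ and using König's lemma, we find $k$ disjoint rays in $H$. Since $k$ is arbitrary, Proposition 1(i) gives infinitely many disjoint rays in $H$. Each set $H\setminus C_n$ is finite, so all these rays have tails in every $C_n$. The sets $C_n$, $n\geqslant1$, are connected and eventually avoid any finite set. Thus the rays are equivalent in $\Gamma$.

By Proposition 1(ii) and the remark following it, $\Gamma$ contains a subdivided binary tree. This contradiction proves the theorem. □

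For cocoercive systems we can adapt the classical cut-off proof of the Liouville property of recurrent networks (see Soardi, 1994).

THEOREM 3. *Let $\Gamma$ be recurrent. Then* (2) *and SVI* (1) *are solvable for every uniformly bounded, uniformly cocoercive system on $\Gamma$.*

*Proof.* Use the same $L$ in Definition 1(b) and (c). Let finite sets $\mathcal E_n$ increase to $\mathcal E$. If $g_e$ is replaced by zero for $e\notin\mathcal E_n$, then Theorem 1 provides a solution $u^n$ of the resulting SVI.

Fix a finitely supported function $\varphi\geqslant0$ on the nodes. Put $h=u^n-u^m$ and $\delta_e=g_e(u_e^n)-g_e(u_e^m)$. For large $m,n$ and every index $s$ in the support of $\varphi$, the two variational inequalities give $\sum_{e\ni s}\langle\delta_{e,s},h_s\rangle\leqslant0$. With $N^2=\sum_e\varphi(e)^2\|\delta_e\|^2$, cocoercivity yields

$$\frac{N^2}L\leqslant\sum_{(e,s)}\big(\varphi(e)^2-\varphi(s)^2\big)\langle\delta_{e,s},h_s\rangle\leqslant2LN\,\mathcal D(\varphi)^{1/2}+2L^2\,\mathcal D(\varphi).$$

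Here we used $|a^2-b^2|\leqslant2a|a-b|+|a-b|^2$, the bounds $\|h_s\|\leqslant L$ and $\|\delta_e\|\leqslant2L$, and the Cauchy–Schwarz inequality. Thus $N$ is at most a constant, depending only on $L$, times $\mathcal D(\varphi)^{1/2}$. By Proposition 2(i), each sequence $g_e(u_e^n)$ is Cauchy in norm. Denote its limit by $j_e$.

Let $u^*$ be a cluster point of $(u^n)$ in the product of the weak topologies. The norm convergence allows us to pass to the limit in the variational inequalities and in the monotonicity inequalities. We get

$$\sum_{e\ni s}\langle j_{e,s},v-u_s^*\rangle\geqslant0\quad\forall v\in U_s,\qquad\langle g_e(x)-j_e,x-u_e^*\rangle\geqslant0\quad\forall x\in U_e .$$

Take $x=(u^*_{-s},v)_e$ and sum over $e\ni s$. This gives (2), and Lemma 1 gives (1). □

## 5. Nonexistence results and exact criteria

We first construct unsolvable systems on a chain with growing coefficients. We then superpose many such chains, so that the coefficients become bounded.

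Let $B$ be the closed unit ball of $\ell_2$, let $\xi$ be the first unit vector, and let $T(a_1,a_2,\dots)=(a_2,a_3,\dots)$. Put $m_n=4^{n^2}$. Given mappings $h_k=(h_k^1,h_k^2)$ of $\ell_2\times\ell_2$ into itself, $k\geqslant0$, consider the problem of finding $x_k\in B$ such that

$$\langle h_k^1(x_k,x_{k+1})+h_{k-1}^2(x_{k-1},x_k),\,b-x_k\rangle\geqslant0\quad\forall b\in B,\ k\geqslant0. \tag{11}$$

The term with index $-1$ is omitted.

LEMMA 5. *Let $0=k_0<k_1<\cdots$ be integers and let $0<r_k\leqslant1$.*

(i) *Suppose that $r_k\leqslant1/m_n$ whenever $k\geqslant k_n$. Then there are monotone affine mappings $h_k$, with linear and constant parts of norm at most $4/r_k$, for which* (11) *has no solution.*

(ii) *Suppose that $\sum_{k\geqslant k_n}r_k\leqslant m_n^{-2}$ for all $n\geqslant1$. Then the linear parts can also be taken self-adjoint and positive semidefinite.*

*In both cases, for fixed $(k_n)$, the mapping $h_k$ depends only on $k$ and $r_k$, and continuously on $r_k$.*

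*Proof.* Call $k$ *marked* if $k=k_n$ for some $n\geqslant1$. Let $T_k=T$ for marked $k$, and let $T_k$ be the identity otherwise. For a supposed solution of (11), put

$$y_n=x_{k_n},\qquad a_n=(1-\|y_{n+1}\|^2)^{1/2},\qquad z_n=a_n\xi+T^*y_{n+1}\in B .$$

In both cases we shall show that

$$\sum_n\|Ty_n-y_{n+1}\|<\infty,\qquad\liminf_{n\to\infty}\big(\langle y_n,\xi\rangle-a_n\big)\geqslant0. \tag{12}$$

These two properties are incompatible. Indeed, $\|y_{n+i}-T^iy_n\|\leqslant\sum_{l\geqslant n}\|Ty_l-y_{l+1}\|$, and $T^iy_n\to0$ as $i\to\infty$. The first property therefore implies $\|y_n\|\to0$, so that $\langle y_n,\xi\rangle-a_n\to-1$.

(i) Put $w_{-1}=0$ and $w_k=m_n$ for $k_n\leqslant k<k_{n+1}$. Let $\beta_k=w_{k-1}$ for marked $k$, and $\beta_k=0$ otherwise. Define

$$h_k(x,y)=\Big(w_kT_k^*(T_kx-y)+\beta_k(\langle x,\xi\rangle-1)\xi-\tfrac12w_{k-1}x,\ \ \tfrac12w_ky\Big).$$

The norm bounds follow from $w_{k-1}\leqslant w_k\leqslant1/r_k$. The quadratic form of the linear part is

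$$\tfrac12w_k\|T_kx-y\|^2+\tfrac12w_k\|T_kx\|^2+\beta_k\langle x,\xi\rangle^2-\tfrac12w_{k-1}\|x\|^2 .$$

It is nonnegative, because $\|x\|^2=\|Tx\|^2+\langle x,\xi\rangle^2$.

Inequality (11) says that $x_k$ minimizes

$$x\mapsto w_k\|T_kx-x_{k+1}\|^2+\beta_k(\langle x,\xi\rangle-1)^2$$

over $B$. Thus $x_k=x_{k+1}$ for unmarked $k$, and so $x_{k_n+1}=y_{n+1}$. For $k=k_n$, comparison with $z_n$ gives

$$m_n\|Ty_n-y_{n+1}\|^2+m_{n-1}(1-\langle y_n,\xi\rangle)^2\leqslant m_{n-1}(1-a_n)^2 .$$

Hence $\|Ty_n-y_{n+1}\|\leqslant(m_{n-1}/m_n)^{1/2}=2^{1-2n}$ and $\langle y_n,\xi\rangle\geqslant a_n$. This proves (12).

(ii) Let $\mu_{k_n}=m_n$ for $n\geqslant1$, and $\mu_k=0$ for unmarked $k$. Let $h_k$ be the gradient of

$$W_k(x,y)=\frac1{2r_k}\|T_kx-y\|^2-\mu_k\langle x,\xi\rangle .$$

The norm bounds hold because $\mu_k\leqslant1/r_k$. By convexity, a solution of (11) minimizes $\sum_{k<k_{n+1}}W_k(x_k,x_{k+1})$ with respect to the variables $x_k\in B$, $k<k_{n+1}$, when $x_{k_{n+1}}=y_{n+1}$ is fixed.

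Compare it with the sequence given by $x'_k=y_{n+1}$ for $k_n<k\leqslant k_{n+1}$, by $x'_{k_n}=z_n$, and by $x'_k=T_k^*x'_{k+1}$ for $k<k_n$. This sequence lies in $B$, and the sum takes the value $-m_na_n$ on it. Since $\sum_{1\leqslant i<n}m_i\leqslant2m_{n-1}$, we obtain

$$0\leqslant\sum_{k<k_{n+1}}\frac{\|T_kx_k-x_{k+1}\|^2}{2r_k}\leqslant m_n\big(\langle y_n,\xi\rangle-a_n\big)+2m_{n-1}\leqslant2m_n .$$

This gives the second part of (12). The first part follows from

$$\|Ty_n-y_{n+1}\|\leqslant\sum_{k_n\leqslant k<k_{n+1}}\|T_kx_k-x_{k+1}\|\leqslant\Big(4m_n\sum_{k\geqslant k_n}r_k\Big)^{1/2}\leqslant2m_n^{-1/2}.\qquad\square$$

With a suitable choice of $(k_n)$, part (i) applies to every sequence $r_k\to0$ in $(0,1]$. Hence the boundedness in (10) cannot be relaxed to any prescribed rate of growth, however slow.

THEOREM 4. *Let $\Gamma$ have bounded degree.*

(i) *If $\Gamma$ contains a subdivided binary tree, then SVI* (1) *has no solution for some uniformly bounded, monotone, affine system on $\Gamma$.*

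(ii) *If $\Gamma$ is transient, then SVI* (1) *has no solution for some uniformly bounded quadratic system on $\Gamma$.*

*Proof.* Let $\Delta$ bound the degrees. We use a probability measure $P$ on rays $\gamma=(s_0,e_0,s_1,e_1,\dots)$ starting at a fixed index. Put $\theta_e=P(e\in\gamma)$ and $r_k(\gamma)=\theta_{e_k}$. Almost surely all the $r_k(\gamma)$ are positive.

In case (i), start at an index on the tree and move away from the root, tossing a fair coin at each branching. Then $r_k\to0$ uniformly on the set $\Omega$ of rays so obtained.

In case (ii), take $P$ from Proposition 2(ii). Since $\theta_e\leqslant\sum_{s\in e}P((e,s)\in\gamma)$ and $|e|\leqslant\Delta$, we have

$$\int\sum_kr_k\,dP=\sum_e\theta_e^2<\infty .$$

By Egorov's theorem, $\sum_kr_k$ converges uniformly on a set $\Omega$ of positive measure, on which we may assume all $r_k$ to be positive.

In either case, one sequence $(k_n)$ satisfies the corresponding hypothesis of Lemma 5 for all $\gamma\in\Omega$. Let $h_k^\gamma$ be the resulting mappings. They depend measurably on $\gamma$.

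For a node $\ell$, put $\Omega_\ell=\{\gamma\in\Omega\mid\ell\in\gamma\}$. Define a measure on $\Omega_s$ by

$$d\nu_s(\gamma)=\sum_{e\ni s,\ e\in\gamma}\theta_e^{-1}\,dP(\gamma).$$

It is equivalent to $P$ on $\Omega_s$, and its mass is at most $\Delta$. Let $E_s=L^2(\Omega_s,\nu_s;\ell_2)$, and let $U_s$ consist of the functions with values in $B$ almost everywhere. This set is closed and convex, and lies in the ball of radius $\sqrt\Delta$. (If $P(\Omega_s)=0$, then $E_s=\{0\}$.)

For $u,v\in E_e$, define

$$\langle g_e(u),v\rangle=\int_{\Omega_e}\Big\langle h_k^\gamma\big(u_{s_k}(\gamma),u_{s_{k+1}}(\gamma)\big),\ \big(v_{s_k}(\gamma),v_{s_{k+1}}(\gamma)\big)\Big\rangle\,dP(\gamma),$$

where $k$ is determined by $e_k=e$. On $\Omega_e$ we have $r_k=\theta_e$. Moreover, $P(\Omega_e)\leqslant\theta_e$ and

$$\int_{\Omega_e}\theta_e^{-1}\big(\|v_{s_k}(\gamma)\|^2+\|v_{s_{k+1}}(\gamma)\|^2\big)\,dP\leqslant\|v\|^2_{E_e}.$$

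By the Cauchy–Schwarz inequality, $g_e(u)=Q_eu+b_e$ with $\|Q_e\|\leqslant4$ and $\|b_e\|\leqslant4$. The system is therefore affine and uniformly bounded. It inherits monotonicity from the $h_k^\gamma$, and in case (ii) it is quadratic.

Suppose that $u^*$ solves (1), and put $x_k(\gamma)=u^*_{s_k}(\gamma)$. Then, for every $s$ and $v\in U_s$,

$$\int_{\Omega_s}\big\langle h_k^{\gamma,1}(x_k,x_{k+1})+h_{k-1}^{\gamma,2}(x_{k-1},x_k),\ v(\gamma)-x_k\big\rangle\,dP\geqslant0,$$

where $k$ is now determined by $s_k=s$. Let $v$ equal a fixed $b\in B$ on an arbitrary measurable set, and $u_s^*$ elsewhere. Let $b$ run over a countable dense subset of $B$, and $s$ over $I$. It follows that $(x_k(\gamma))$ solves (11) for almost every $\gamma\in\Omega$. Since $P(\Omega)>0$, this contradicts Lemma 5. □

Theorems 2–4 together give the main result.

THEOREM 5. *Let the interaction graph $\Gamma$ be connected and of bounded degree.*

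(i) *SVI* (1) *is solvable for every uniformly bounded, monotone, hemicontinuous system on $\Gamma$ if and only if $\Gamma$ contains no subdivided binary tree. The criterion is unchanged if only the affine systems in this class are considered.*

(ii) *SVI* (1) *is solvable for every uniformly bounded, uniformly cocoercive system on $\Gamma$ if and only if $\Gamma$ is recurrent. The criterion is unchanged if only the quadratic systems in this class are considered.*

COROLLARY 1. *Let $I=\mathbf Z^d$, and let the groups be the pairs of nearest neighbors. All systems in Theorem* 5(i) *are solvable if and only if $d=1$. All systems in Theorem* 5(ii) *are solvable if and only if $d\leqslant2$.*

*Proof.* Here $\Gamma$ is the lattice with every edge subdivided once. For $d=1$ it is a two-way infinite path. For $d\geqslant2$ it has infinitely many disjoint equivalent rays, and hence contains a subdivided binary tree. By Pólya's theorem it is recurrent exactly when $d\leqslant2$. □

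## 6. Scalarization of vector systems

The dual system (2) was solved in Theorems 1 and 2 without any continuity assumption. These results therefore apply to selections of set-valued mappings. We combine this observation with the weights of Konnov (2001) and the scalarization of Konnov and Yao (1997).

Let $F$ be a real Banach space ordered by a closed convex cone $C$ with nonempty interior, and let $C^*$ be the conjugate cone. Let $\mathcal G_s(u)$, $u\in U$, be sets of bounded linear operators from $E_s$ to $F$. The vector system of Allevi, Gnudi and Konnov (2004) asks for $u^*\in U$ such that

$$\mathcal G_s(u^*)(v-u_s^*)\not\subseteq-\operatorname{int}C\quad\forall v\in U_s,\ s\in I. \tag{13}$$

COROLLARY 2. *Suppose that there are $z\in C^*\setminus\{0\}$, numbers $\alpha_s>0$, and a system for which* (2) *is solvable by Theorem* 1, 2 *or* 3, *such that*

$$G_s(u)\in\{\alpha_s\,z\circ g\mid g\in\mathcal G_s(u)\}\quad\forall u\in U,\ s\in I .$$

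*Suppose also that $t\mapsto\mathcal G_s(u_{-s},u_s+t(v-u_s))(v-u_s)$ is upper semicontinuous at $0^+$ for all $u$, $s$ and $v\in U_s$. Then* (13) *is solvable.*

*Proof.* Let $u^*$ solve (2), and suppose that (13) fails for some $s$ and $v$. Put $v_t=u_s^*+t(v-u_s^*)$. By upper semicontinuity, $\mathcal G_s(u^*_{-s},v_t)(v_t-u_s^*)\subseteq-\operatorname{int}C$ for small $t>0$. Since $z$ is negative on $-\operatorname{int}C$, this contradicts (2) at $v_t$. □

As an illustration, consider an undiscounted game with players $s\in\mathbf Z$ whose strategy sets $U_s$ have uniformly bounded diameters. Player $s$ pays $f_s(u_s,u_{s+1})$ to player $s+1$, and so has the cost

$$J_s(u)=f_s(u_s,u_{s+1})-f_{s-1}(u_{s-1},u_s).$$

Let the $f_s$ be convex–concave and uniformly Lipschitz on products of open convex neighborhoods of the strategy sets. Selections of $(\partial_1f_s,\partial_2(-f_s))$ form a uniformly bounded monotone system, in which $G_s(u)$ is a subgradient of $J_s$ with respect to $u_s$. Theorem 1 gives a solution $u^*$ of (2). With $v_t$ as above, the subgradient inequality and (2) yield

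$$J_s(u^*_{-s},v)\geqslant J_s(u^*_{-s},v_t)\to J_s(u^*)\quad\text{as }t\to0^+ .$$

Thus the game has a Nash equilibrium in pure strategies.

This class of games is not covered by summable weights. For $f_s(x,y)=\langle x,y\rangle$ on Hilbert unit balls, we have $G_s(u)=u_{s+1}-u_{s-1}$. Relative pseudomonotonicity, tested at $0$ and at a finitely supported $u$, requires

$$\sum_s(\alpha_s-\alpha_{s+1})\langle u_s,u_{s+1}\rangle\geqslant0 .$$

This forces the weights to be constant, and then the weighted series does not converge on the whole product.

Our proofs use the representation of the cost mapping as a sum of monotone interactions. We do not know whether Theorem 2 remains true for mappings of finite range that are only assumed to be monotone under changes of finitely many coordinates.
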